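# An Arcsine Law for the Regret of Frank-Wolfe with Coordinate-Wise Step Sizes

Claude

*Autonomous unpublished manuscript*

The FWAdaBound algorithm gives each coordinate its own Frank-Wolfe step size, so its update is not a convex combination. We determine what this costs when the step sizes are clipped to a band of fixed ratio $\kappa>1$. The answer is governed by the exponent $\theta=\pi^{-1}\arcsin\kappa^{-1/2}$. For the published algorithm, the worst-case average regret does not vanish: it settles at the order $(1-\beta_2)^\theta$, where $\beta_2$ is the second-moment parameter. With a running maximum of the second moment, the worst-case regret and the cumulative distance to the feasible set are both of order $T^{1-\theta/2}$ after $T$ rounds. The upper bounds are dimension-free, and explicit polytopes match them up to constant factors.

## 1. Introduction

The Frank-Wolfe method needs no projection because every iterate is a convex combination of feasible points. Adam-type methods owe their adaptivity to a separate step size for each coordinate. FWAdaBound, proposed by Wang et al. [1], joins the two ideas in the update
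$$\mathbf x_{t+1}=\mathbf x_t+\boldsymbol\varpi_t\odot(\mathbf w_t-\mathbf x_t).$$
Here $\mathbf w_t$ comes from a linear minimization oracle, and $\boldsymbol\varpi_t$ is the clipped step vector of AdaBound [2].

The new point lies in the coordinate box spanned by $\mathbf x_t$ and $\mathbf w_t$, but generally not on the segment between them. It can be infeasible, and the move can be an ascent direction. It is therefore natural to ask whether the iterates return to the feasible set, and how much regret the unequal steps cause.

If the clipping band closes quickly, the method is a small perturbation of online Frank-Wolfe (Remark 11). We study the case in which it stays adaptive, with a constant ratio $\kappa>1$ between the two bounds. The hypotheses of [1] permit this case. Put
$$\theta=\frac1\pi\arcsin\frac1{\sqrt\kappa}\in\Big(0,\frac12\Big).\tag{1}$$
Our contributions are the following.

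(i) On every compact convex set, the regret and the cumulative distance to the set are $O\big(T(T^{-1/2}+1-\beta_2)^\theta\big)$, independently of the dimension. With the running maximum of AMSGrad [3], both are $O(T^{1-\theta/2})$ (Theorem 10).

(ii) The published algorithm has regret $\Omega\big((1-\beta_2)^\theta T\big)$ on a polytope that does not depend on $T$ (Theorem 13). Hence the $O(T^{3/4})$ guarantee stated in [1] fails for constant bounds.

(iii) With the running maximum, the regret and the cumulative distance can both be $\Omega(T^{1-\theta/2})$ (Theorem 14). The ratios $\kappa=4/3$, $2$ and $4$ thus give the exact orders $T^{5/6}$, $T^{7/8}$ and $T^{11/12}$.

The lower bounds assume that gradients may be large enough to activate the clipping; see (14).

Section 2 discusses earlier work, and Sections 3 and 4 fix the setting. Section 5 proves the upper bound. Section 6 constructs the matching instances, and Section 7 concludes.

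## 2. Related Work

Hazan and Kale [4] proved regret $O(T^{3/4})$ for online Frank-Wolfe with scalar steps, and Weibel et al. [5] optimized its tuning. Matching lower bounds for learners that use a linear oracle and play feasible points appeared recently [6–8]. These results do not cover a vector step, for which the exponent turns out to be strictly larger.

Different steps for different blocks have been analyzed on product domains, where they preserve feasibility [9, 10]. Combettes et al. [11] handle general sets by placing the adaptive metric in a subproblem and keeping the steps scalar. The analysis in [1] replaces the vector step by a scalar in its inequality (19). Theorem 13 shows that the conclusion drawn from this replacement needs further hypotheses.

For projected methods, Reddi et al. [3] showed that Adam can have linear regret, and Savarese [12] corrected the analysis of AdaBound. In Savarese's counterexample the set is an interval, and a changing step misweights the loss gradients. In our instances, changing steps misweight the oracle's vertices, and many coordinates must cooperate.

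Our proofs borrow four ideas. The first is Bach's duality between Frank-Wolfe and subgradient methods [13]. The second is to combine convexity inequalities through a convolution kernel, as with Zames-Falb multipliers [14]. The third is the Helson-Szegő angle between past and future [15]; Lemma 7 is a classical instance, proved here for completeness. The fourth is to give each vertex a private coordinate, as in [6, 16]. To our knowledge, the bounds in (i)–(iii) are new.

## 3. Preliminaries

The norm $\|\cdot\|$ is Euclidean, $\Pi$ is the projection onto the feasible set $\mathcal F\subset\mathbb R^n$, and $\mathbf e_i$ is the $i$th basis vector. The product $\odot$, powers, quotients, maxima and clipping of vectors act coordinate-wise. For convex costs $f_t$, the regret and the cumulative violation are
$$R(T)=\sum_{t=1}^Tf_t(\mathbf x_t)-\min_{\mathbf x\in\mathcal F}\sum_{t=1}^Tf_t(\mathbf x),\qquad V(T)=\sum_{t=1}^T\operatorname{dist}(\mathbf x_t,\mathcal F).$$

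For $0<a<1$, let $\phi_j(a)=\Gamma(j+a)/(\Gamma(a)\,j!)$ be the Taylor coefficients of $(1-\zeta)^{-a}$. For $0<a<1/2$ and $k\ge0$, we use the standard identity [17]
$$b_k(a):=\sum_{j\ge0}\phi_j(a)\phi_{j+k}(a)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{e^{ik\omega}\,d\omega}{|1-e^{i\omega}|^{2a}}=\frac{\Gamma(1-2a)\,\Gamma(k+a)}{\Gamma(a)\Gamma(1-a)\Gamma(k+1-a)}.\tag{2}$$
Both sequences are positive and strictly decreasing, with $\phi_j(a)\asymp(j+1)^{a-1}$ and $b_k(a)\asymp(k+1)^{2a-1}$. We abbreviate $b_k=b_k(\theta)$.

## 4. Algorithm Design and Assumptions

### 4.1. Algorithm Design

Start from $\mathbf x_1\in\mathcal F$ and $\mathbf u_0=\mathbf d_0=\mathbf 0$. In round $t$, FWAdaBound observes $\mathbf g_t=\nabla f_t(\mathbf x_t)$ and computes
$$\begin{aligned}
\mathbf u_t&=\beta_{1t}\mathbf u_{t-1}+(1-\beta_{1t})\mathbf g_t,&\mathbf U_t&=\mathbf u_1+\dots+\mathbf u_t,\\
S_t(\mathbf x)&=\eta\langle\mathbf U_t,\mathbf x\rangle+\|\mathbf x-\mathbf x_1\|^2,&\mathbf w_t&\in\arg\min_{\mathbf w\in\mathcal F}\langle\nabla S_t(\mathbf x_t),\mathbf w\rangle,\\
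\mathbf d_t&=\beta_2\mathbf d_{t-1}+(1-\beta_2)\mathbf g_t^2,&\boldsymbol\varpi_t&=t^{-1/2}\operatorname{Clip}\big(\alpha\,\hat{\mathbf d}_t^{-1/2},\ell,\kappa\ell\big),\\
\mathbf x_{t+1}&=\mathbf x_t+\boldsymbol\varpi_t\odot(\mathbf w_t-\mathbf x_t).
\end{aligned}$$
In the notation of [1], we have taken $\alpha_t=\alpha/\sqrt t$, $\varpi_{\rm low}=\ell$ and $\varpi_{\rm upp}=\kappa\ell$. A zero entry of $\hat{\mathbf d}_t$ gives the upper bound. We write $\gamma_t=\ell/\sqrt t$ and consider two rules, each with a forgetting rate $\rho$.

- The *published rule* is $\hat{\mathbf d}_t=\max\{\mathbf d_t,\mathbf d_{t-1}\}$. For it, set $\rho=1-\beta_2$.
- The *running maximum* is $\hat{\mathbf d}_t=\max_{s\le t}\mathbf d_s$. For it, set $\rho=0$.

### 4.2. Assumptions

**Assumption 1.** The set $\mathcal F$ is convex and compact, with Euclidean diameter at most $B$.

**Assumption 2.** Each $f_t$ is convex and differentiable on $\mathbb R^n$, with $\|\nabla f_t\|\le G$.

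**Assumption 3.** We have $\alpha,\eta,\ell>0$, $\kappa>1$, $\kappa\ell\le1$ and $\beta_1,\beta_2\in[0,1)$. The sequence $\beta_{1t}\in[0,\beta_1]$ is nonincreasing.

The costs are defined on $\mathbb R^n$ because the iterates may leave $\mathcal F$. In all proofs we normalize $\mathbf x_1=\mathbf 0$ and $B=G=1$, which replaces $\eta$ by $\eta G/B$ and $\alpha$ by $\alpha/G$. The positive constants $c$ and $C$ may change from line to line. They, and the constants in $\asymp$, depend only on $\kappa$, $\ell$ and $\beta_1$.

## 5. Convergence Analysis

The gap $S_t(\mathbf x_t)-\min_{\mathcal F}S_t$ can be negative at an infeasible point. We therefore work with a dual gap.

**Definition 4.** For $\mathbf y,\mathbf q\in\mathbb R^n$, let
$$\psi_{\mathbf y}(\mathbf q)=\max_{\mathbf w\in\mathcal F}\langle-\mathbf q,\mathbf w\rangle+\tfrac12\|\mathbf q+\mathbf y\|^2,\qquad Z_{\mathbf y}=\psi_{\mathbf y}-\min\psi_{\mathbf y}.$$
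Along a run, put
$$\mathbf y_t=-\tfrac\eta2\mathbf U_t,\qquad\mathbf q_t=\mathbf x_t-\mathbf y_t,\qquad z_t=Z_{\mathbf y_t}(\mathbf q_t),\qquad\mathbf A_t=\kappa\gamma_t/\boldsymbol\varpi_t.$$

We first collect three properties of the algorithm.

**Lemma 5.** *For all $t$ and $i$:*

(a) $\|\mathbf x_t\|^2\le\kappa$;

(b) $\|\mathbf u_t\|\le1$ *and* $\|\mathbf U_t-\sum_{s\le t}\mathbf g_s\|\le\beta_1/(1-\beta_1)$;

(c) $1\le A_{t,i}\le\kappa$ *and* $A_{t+1,i}\ge A_{t,i}-\kappa\rho$.

*Proof.* (a) Convexity of the square gives $x_{t+1,i}^2\le(1-\gamma_t)x_{t,i}^2+\kappa\gamma_tw_{t,i}^2$. Sum over $i$ and use induction.

(b) The first bound follows by induction. With $\lambda_s=\beta_{1s}/(1-\beta_{1s})$, we have $\mathbf g_s-\mathbf u_s=\lambda_s(\mathbf u_s-\mathbf u_{s-1})$. The sum over $s\le t$ equals $\lambda_t\mathbf u_t+\sum_{s<t}(\lambda_s-\lambda_{s+1})\mathbf u_s$, whose norm is at most $\lambda_1$.

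(c) We have $\mathbf A_t=\operatorname{Clip}(\kappa\ell\,\hat{\mathbf d}_t^{1/2}/\alpha,1,\kappa)$. Both rules satisfy $\hat{\mathbf d}_{t+1}\ge(1-\rho)\hat{\mathbf d}_t$, so $\mathbf A_{t+1}\ge(1-\rho)\mathbf A_t$. □

The next lemma identifies the update as a preconditioned subgradient step on the dual.

**Lemma 6.** *The function $Z_{\mathbf y}$ is 1-strongly convex, and $\mathbf q_t+\mathbf y-\mathbf w_t\in\partial Z_{\mathbf y}(\mathbf q_t)$. Moreover,*
$$\tfrac12\|\mathbf x_t-\Pi(\mathbf y_t)\|^2\le z_t\le2\kappa,\tag{3}$$
$$Z_{\mathbf y'}(\mathbf q)\le(1+\nu)Z_{\mathbf y}(\mathbf q)+\|\mathbf y'-\mathbf y\|^2/\nu\qquad(0<\nu\le1).\tag{4}$$

*Proof.* Strong convexity is clear. The subgradient formula follows from $\nabla S_t(\mathbf x_t)=2\mathbf q_t$.

The point $\Pi(\mathbf y)$ maximizes $\langle\mathbf y-\Pi(\mathbf y),\cdot\rangle$ over $\mathcal F$. Hence $Z_{\mathbf y}$ is minimized at $\mathbf q^*=\Pi(\mathbf y)-\mathbf y$. Strong convexity gives the left side of (3), and also $z_t\le\frac12\|\mathbf x_t-\mathbf w_t\|^2\le2\kappa$.

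With $\boldsymbol\delta=\mathbf y'-\mathbf y$, the difference $\psi_{\mathbf y'}-\psi_{\mathbf y}$ is $\langle\boldsymbol\delta,\cdot\rangle$ plus a constant. Therefore
$$Z_{\mathbf y'}(\mathbf q)\le Z_{\mathbf y}(\mathbf q)+\max_{\mathbf q'}\Big[\langle\boldsymbol\delta,\mathbf q-\mathbf q'\rangle-\tfrac12\|\mathbf q'-\mathbf q^*\|^2\Big]\le\Big(\sqrt{Z_{\mathbf y}(\mathbf q)}+\frac{\|\boldsymbol\delta\|}{\sqrt2}\Big)^2,$$
which implies (4). □

A weighted squared distance, the usual potential, would pay separately for the change of every coordinate's step. We use instead a quadratic form in the history of a coordinate. For finitely supported real sequences, let
$$Q(h,h')=\sum_{i,j}b_{|i-j|}h_ih'_j,\qquad|h|_Q^2=Q(h,h).$$
By (2), this is an inner product.

**Lemma 7.** *If $h$ is supported on $\{j\le s\}$ and $h'$ on $\{j>s\}$, then*
$$|h+h'|_Q^2\ge(1-1/\kappa)\,|h|_Q^2.$$

*Proof.* Let $\hat h(\zeta)=\sum_jh_j\zeta^j$ and $\varphi(\zeta)=(1-\zeta)^{-2\theta}$. On the unit circle, $\hat h'\overline{\hat h}$ is a polynomial without constant term. Since $\varphi$ belongs to the Hardy space $H^1$, the mean of $\hat h'\overline{\hat h}\varphi$ is zero. Thus $Q(h,h')$ is the mean of
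$$\hat h'\,\overline{\hat h}\,\big(|\varphi|-\cos(\pi\theta)\varphi\big).$$
As $|\arg\varphi|\le\pi\theta$, the last factor has modulus at most $\sin(\pi\theta)|\varphi|$. The Cauchy-Schwarz inequality and (1) give $|Q(h,h')|\le\kappa^{-1/2}|h|_Q|h'|_Q$. Expand $|h+h'|_Q^2$ and minimize over $|h'|_Q$. □

The following positivity property is the main tool. It allows arbitrary upward jumps of the weights within the band, as well as slow decreases, with no loss in the exponent.

**Lemma 8.** *There is $c_0=c_0(\kappa)>0$ with the following property. Let $A_1,\dots,A_L\in[1,\kappa]$ satisfy $A_{j+1}\ge A_j-\kappa\rho$, where $\rho L\le c_0$. Then, for all real $h_1,\dots,h_L$,*
$$\sum_{j=1}^L(L+1-j)\,A_jh_j\Big(b_0h_j+2\sum_{i<j}b_{j-i}h_i\Big)\ge0.\tag{5}$$

*Proof.* Let $h_{\le j}$ be the truncation of $h$ to indices at most $j$, and let $Q_j=|h_{\le j}|_Q^2$, with $Q_0=0$. The left side of (5) equals
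$$\sum_{r=1}^L\sum_{j\le r}A_j(Q_j-Q_{j-1}).$$

Put $\mu=(1+\kappa)/2$, and let $k\in\{0,\dots,L\}$ be maximal with $A_1,\dots,A_k\le\mu$. Among the sequences on $\{1,\dots,L\}$ that agree with $h$ up to index $k$, let $\bar h$ have the least $Q$-norm. Define
$$J_r=Q_r\quad(r\le k),\qquad J_r=Q_r-|\bar h|_Q^2=|h_{\le r}-\bar h|_Q^2\quad(r>k).$$
Lemma 7 gives
$$|\bar h|_Q^2\ge(1-1/\kappa)Q_s\qquad(s\le k).\tag{6}$$
For $s\le j\le r$ it also gives $|h_{\le j}-h_{\le s}|_Q\le C|h_{\le r}-h_{\le s}|_Q$. By the triangle inequality,
$$J_j\le C(J_s+J_r)\qquad(k<s\le j\le r).\tag{7}$$

*The monotone part.* Set $\tilde A_j=\min_{j\le i\le k}A_i$ for $j\le k$, and $\tilde A_j=\max_{k<i\le j}A_i$ for $j>k$. This sequence is nondecreasing, and it exceeds $\mu$ exactly when $j>k$. It is the average over $\lambda\in[1,\kappa]$ of the sequences $1+(\kappa-1)1[\tilde A_j>\lambda]$.

Fix $r$ and $\lambda$, and let $s$ count the indices $j\le r$ with $\tilde A_j\le\lambda$. Summed against $Q_j-Q_{j-1}$ over $j\le r$, the sequence of level $\lambda$ gives $\kappa Q_r-(\kappa-1)Q_s$. This is nonnegative by Lemma 7. If $r\le k$ and $\lambda\ge\mu$, then $s=r$ and it equals $J_r$. If $r>k$ and $\lambda\le\mu$, then $s\le k$ and it is at least $J_r$ by (6). In either case,
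$$\sum_{j\le r}\tilde A_j(Q_j-Q_{j-1})\ge J_r/2.\tag{8}$$

*The remainder.* Let $E_j=A_j-\tilde A_j$. It is nonnegative for $j\le k$, nonpositive for $j>k$, and zero at $k$ and $k+1$ when these indices exist. We claim that $E_j-E_{j+1}\le\kappa\rho$. If $\tilde A_j=\tilde A_{j+1}$, this is the hypothesis. Otherwise either $E_j=0\le E_{j+1}$ or $E_j\le0=E_{j+1}$. In particular, $|E_j|\le\kappa\rho L$.

For each $\lambda>0$, split the sets $\{E>\lambda\}$ and $\{E<-\lambda\}$, intersected with $[1,r]$, into maximal integer intervals $(s,j]$. We integrate their contributions over $\lambda$.

An interval of the first kind contributes $Q_j-Q_s\ge-CJ_j$, by Lemma 7. A given $j<r$ is such a right endpoint for a set of levels of measure at most $\kappa\rho$. For $j=r$, the measure is at most $\kappa\rho L$.

An interval of the second kind has $s>k$. It contributes $J_s-J_j\ge-C(J_s+J_r)$, by (7). A given $s$ occurs for a set of levels of measure at most $\kappa\rho$. Hence
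$$\sum_{j\le r}E_j(Q_j-Q_{j-1})\ge-C\rho\Big(LJ_r+\sum_{s=1}^LJ_s\Big).$$
Add (8) and sum over $r$. The result is at least $(\frac12-2C\rho L)\sum_rJ_r$, which is nonnegative for small $c_0$. □

We can now bound the dual gap on a dyadic range. When rounds after $T$ are needed, we continue the run with zero costs.

**Lemma 9.** *If $\eta=T^{-3/4}$ and $1\le N\le T$, then*
$$\sum_{t=N}^{2N-1}z_t\le CN\,(N^{-1/2}+\rho)^{2\theta}.$$

*Proof.* Let $m=\lfloor\min\{1,c_0/3\}/(N^{-1/2}+\rho)\rfloor$. If $m=0$, the claim follows from (3). Otherwise $1\le m\le\sqrt N$ and $(2m+1)\rho\le c_0$.

Fix $t\in[N,2N)$, and let $\mathbf q^*$ minimize $Z=Z_{\mathbf y_t}$. We prefix to the trajectory an artificial past that comes from the direction of $\mathbf q^*$. For $\epsilon\in(0,1]$ to be chosen, put
$$\begin{aligned}
\mathbf v_j&=\mathbf q_{t+j},&Z_j&=Z(\mathbf v_j)&&(0\le j\le m+1),\\
\mathbf v_j&=\mathbf q_t+\tfrac{\epsilon j}m(\mathbf q_t-\mathbf q^*),&Z_j&=\big(1+\tfrac{\epsilon j}m\big)z_t&&(-m\le j<0).
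\end{aligned}$$
By convexity, $Z_j\ge Z(\mathbf v_j)$ for every $j$. Let $\mathbf h_j=\mathbf v_{j+1}-\mathbf v_j$ and $\mathbf a_j=\mathbf A_{t+\max\{j,0\}}$.

For $0\le j\le m$, the update gives
$$\frac{\mathbf a_j\odot\mathbf h_j}{\kappa\gamma_t}=\frac{\gamma_{t+j}}{\gamma_t}(\mathbf w_{t+j}-\mathbf x_{t+j})+\frac{\eta\,\mathbf a_j\odot\mathbf u_{t+j+1}}{2\kappa\gamma_t}.$$
Thus $\|\mathbf h_j\|\le CN^{-1/2}$. By Lemma 6, $\mathbf x_{t+j}-\mathbf w_{t+j}+\mathbf y_t-\mathbf y_{t+j}$ is a subgradient of $Z$ at $\mathbf v_j$. It differs from $-\mathbf a_j\odot\mathbf h_j/(\kappa\gamma_t)$ by at most
$$C(m/N+\eta m+\eta\sqrt N)\le CN^{-1/4}.$$
Strong convexity absorbs this error at the price of half its square. So, for $-m\le i<j$,
$$Z_j-Z_i\le-\frac{\langle\mathbf a_j\odot\mathbf h_j,\mathbf v_j-\mathbf v_i\rangle}{\kappa\gamma_t}+CN^{-1/2}.\tag{9}$$

Give (9) the weight $b_{j+m}$ when $i=-m$, and the weight $b_{j-i}-b_{j-i+1}$ otherwise. These weights are positive and sum to $b_1$. Adding the inequalities gives
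$$\sum_{i=-m}^{j-1}b_{j-i}(Z_{i+1}-Z_i)\le-\frac{\mathcal E_j}{2\kappa\gamma_t}+CN^{-1/2}\qquad(0\le j\le m),\tag{10}$$
where, for $-m\le j\le m$,
$$\mathcal E_j=\Big\langle\mathbf a_j\odot\mathbf h_j,\ b_0\mathbf h_j+2\sum_{i=-m}^{j-1}b_{j-i}\mathbf h_i\Big\rangle.$$

Lemma 8, applied to each coordinate, shows that $\sum_{j=-m}^m(m+1-j)\mathcal E_j\ge0$. For $j<0$ we have $\|\mathbf h_j\|^2\le2\epsilon^2z_t/m^2$, and hence $\mathcal E_j\le C\epsilon^2m^{2\theta-2}z_t$. Therefore
$$-\sum_{j=0}^m(m+1-j)\mathcal E_j\le C\epsilon^2m^{2\theta}z_t.\tag{11}$$

Multiply (10) by $m+1-j$ and sum over $0\le j\le m$. On the left, the terms with $i\ge0$ telescope to $\sum_{j=1}^m\omega_j(Z_j-z_t)$, where $\omega_j=b_1+\dots+b_{m+1-j}$. The terms with $i<0$ total at least $\frac12m^2b_{2m}\epsilon z_t$. With (11), we obtain
$$\sum_{j=1}^m\omega_j(Z_j-z_t)\le-c\epsilon m^{1+2\theta}z_t+C\sqrt N\epsilon^2m^{2\theta}z_t+Cm^2N^{-1/2}.$$

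Take $\epsilon$ to be a small constant multiple of $m/\sqrt N$, and divide by $\Omega=\sum_j\omega_j\asymp m^{1+2\theta}$. For some $\nu\asymp m/\sqrt N$, with $\nu\le1/2$ and independent of $t$, this gives
$$\Omega^{-1}\sum_j\omega_jZ_j\le(1-2\nu)z_t+Cm^{1-2\theta}N^{-1/2}.$$
By (4), $z_{t+j}\le(1+\nu)Z_j+m^2\eta^2/\nu$, and the last term is at most $CN^{-1/2}$. Consequently,
$$\Omega^{-1}\sum_j\omega_jz_{t+j}\le(1-\nu)z_t+Cm^{1-2\theta}N^{-1/2}.\tag{12}$$

Sum (12) over $t\in[N,2N)$. By (3), the left side is at least $\sum_tz_t-2\kappa m$. Thus $\sum_tz_t\le C\sqrt N+CNm^{-2\theta}\le CNm^{-2\theta}$, as required. □

**Theorem 10.** *Let Assumptions 1–3 hold and $\eta=(B/G)T^{-3/4}$. For either rule, in every dimension and for every $T\ge1$,*
$$R(T)\le CGB\,T\,(T^{-1/2}+\rho)^\theta,\qquad V(T)\le CB\,T\,(T^{-1/2}+\rho)^\theta.$$

*Proof.* Apply (3), Lemma 9 and the Cauchy-Schwarz inequality on each dyadic range. This yields
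$$\sum_{t=1}^T\|\mathbf x_t-\Pi(\mathbf y_t)\|\le CT(T^{-1/2}+\rho)^\theta,$$
which bounds $V(T)$.

Let $\mathbf x_t^\circ=\Pi(-\frac\eta2\sum_{s\le t}\mathbf g_s)$. This point minimizes $\sum_{s\le t}\langle\mathbf g_s,\mathbf x\rangle+\|\mathbf x\|^2/\eta$ over $\mathcal F$. The be-the-leader inequality [18] states that $\sum_t\langle\mathbf g_t,\mathbf x_t^\circ-\mathbf x\rangle\le\|\mathbf x\|^2/\eta$ for every $\mathbf x\in\mathcal F$. Lemma 5(b) gives $\|\mathbf x_t^\circ-\Pi(\mathbf y_t)\|\le C\eta$. By convexity of the costs,
$$R(T)\le\frac1\eta+C\eta T+\sum_{t=1}^T\|\mathbf x_t-\Pi(\mathbf y_t)\|.\tag{13}$$
Since $1-\theta/2>3/4$, the claim follows. □

**Remark 11.** A rapidly closing band restores the scalar rate. Suppose that the steps stay in a fixed band and also satisfy $\max_i|\varpi_{t,i}-\gamma'_t|=O(t^{-3/4})$, where $\gamma'_t=\ell'/\sqrt t$. This includes clipping gaps of order $1/t$, as used in [2]. Let $\delta_t=\|\mathbf x_t-\Pi(\mathbf y_t)\|$. The optimality conditions for $\mathbf w_t$ and $\Pi(\mathbf y_t)$ give $\langle\mathbf x_t-\Pi(\mathbf y_t),\mathbf w_t-\Pi(\mathbf y_t)\rangle\le0$. As in the one-step contraction used in [6], it follows that
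$$\delta_{t+1}\le\big((1-\gamma'_t)^2\delta_t^2+\gamma_t'^2\big)^{1/2}+O(t^{-3/4})\qquad(t\le T).$$
Induction gives $\delta_t=O(t^{-1/4})$, and (13) gives $R(T)=O(T^{3/4})$.

## 6. Worst-Case Instances

### 6.1. Instance Settings

If $\alpha\ge\kappa\ell G$, every step equals the upper bound and the method is scalar. A lower bound therefore needs a restriction on $\alpha$. Throughout this section, $\eta=\eta_T$ may depend on the horizon, the other parameters are fixed, and
$$\alpha\le\tfrac1{16}(1-\beta_1)\sqrt{1-\beta_2}\;\ell G,\qquad T\eta_T\to\infty.\tag{14}$$
The second condition covers every tuning for which the term $1/\eta$ in (13) is sublinear. With $\sigma=(1-\beta_1)/8$, the first condition normalizes to $\alpha/\ell\le\frac\sigma2\sqrt{1-\beta_2}$.

All costs below are linear. The oracle's answer is unique in every round, so the costs can be fixed in advance. It is convenient to prescribe $\mathbf U_t$, with $\mathbf U_0=\mathbf 0$, and to recover the gradients from
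$$\mathbf u_t=\mathbf U_t-\mathbf U_{t-1},\qquad\mathbf g_t=\frac{\mathbf u_t-\beta_{1t}\mathbf u_{t-1}}{1-\beta_{1t}}.\tag{15}$$
If $\|\mathbf u_t\|\le2\sigma$ for all $t$, then $\|\mathbf g_t\|\le1/2$.

Both instances use a wave that travels through the coordinates. A coordinate is pushed up while its step is large and pushed down after its step has become small. The next lemma shapes the wave so that the oracle sustains it. Put
$$p=\tfrac12-\theta,\qquad D(k)=\kappa\ \ (k<0),\qquad D(k)=1\ \ (k\ge0).$$
Note that $\cos\pi p=\kappa^{-1/2}$.

**Lemma 12.** *There is an integer $C_1=C_1(\kappa)$ with the following property. For each integer $m\ge1$ and $M=C_1m$, there is $W:\mathbb Z\to\mathbb R$ such that, with*
$$X(k)=\sum_{j<k}D(j)W(j),\qquad H(j)=\sum_kW(k)X(k+j),$$
*the following hold:*

(a) $W(k)=X(k)=0$ *for* $|k|\ge M$; *also* $\|W\|_2\le\frac12$ *and* $\|W\|_1+\|X\|_\infty\le Cm^p$;

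(b) $\sum_kW(k)\le-cm^p$, *and* $W(0)<W(k)$ *for all* $k\ne0$;

(c) $H(j)-H(0)\ge c\,m^{2p}\min\{1,|j|/m\}$ *for all* $j$.

*Proof.* Write $\phi_j=\phi_j(p)$ and $F=\sum_{j<m}\phi_j\asymp m^p$. Let $\phi^-$ consist of the first $m$ terms of $\phi$, followed by zeros. Let $\phi^+$ be the initial part of $\phi$ with sum $\sqrt\kappa F$, its last nonzero term being reduced if necessary. It has at most $Cm$ nonzero terms and agrees with $\phi$ on the first $m$. Define
$$W(-1-j)=\phi_j^-,\qquad W(j)=-\sqrt\kappa\,\phi_j^+\qquad(j\ge0).$$
Then $\sum_kD(k)W(k)=0$, $\sum_kW(k)=(1-\kappa)F$ and $\|W\|_2\le C$. This gives (a) and (b) after $W$ is multiplied by a small constant. It remains to prove (c), which we do before this rescaling.

Let $b_k^\pm=\sum_l\phi_l^\pm\phi_{l+k}^\pm$ and $s_k=\sum_{l+l'=k-1}\phi_l^+\phi_{l'}^-$, with $s_0=0$. From $H(j+1)-H(j)=\sum_kW(k)D(k+j)W(k+j)$ we obtain
$$H(k+1)-H(k)=\kappa(b_k^-+b_k^+)-\sqrt\kappa\,s_k\qquad(k\ge0),\tag{16}$$
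$$H(-k)-H(1-k)=\kappa\big(\sqrt\kappa\,s_k-b_k^--b_k^+\big)\qquad(k\ge1).\tag{17}$$

For $j\ge1$, put $F_j^\pm=\sum_{l<j}\phi_l^\pm$. Then $\sum_{k<j}b_k^\pm\ge\frac12(F_j^\pm)^2$ and $\sum_{k<j}s_k\le F_j^-F_j^+$. Summing (16) gives
$$H(j)-H(0)\ge(\kappa-\sqrt\kappa)F_j^-F_j^+\ge c\min\{j,m\}^{2p}.$$
Since $2p<1$, this proves (c) for $j>0$.

For negative arguments, consider the ratio $b_k(p)/\phi_{k-1}(2p)$. By (2), passing from $k$ to $k+1$ multiplies it by
$$\frac{k(k+p)}{k(k+p)-(1-p)(1-2p)}>1.$$
By the reflection formula, its limit is
$$\frac{\Gamma(1-2p)\Gamma(2p)}{\Gamma(p)\Gamma(1-p)}=\frac1{2\cos\pi p}=\frac{\sqrt\kappa}2.$$
For $1\le k\le m$ we have $s_k=\phi_{k-1}(2p)$, and therefore $\sqrt\kappa\,s_k\ge2b_k(p)$. The right side of (17) is then at least
$$b_k(p)-b_k^-\ge\sum_{l\ge m}\phi_l\phi_{l+m}\ge cm^{2p-1}.$$
For $k>m$, we have $b_k^-=0$, $b_k^+\le\sqrt\kappa F\phi_k^+$ and $s_k\ge F\phi_k^+$. So (17) is nonnegative there. Summing (17) proves (c) for $j<0$. □

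We write $\mathbf W_t$ and $\mathbf X_t$ for the vectors whose $i$th entries are $W(t-i)$ and $X(t-i)$. Then $\langle\mathbf X_t,\mathbf W_s\rangle=H(t-s)$.

### 6.2. Results and Analysis

#### 6.2.1. The Published Rule

Under this rule a coordinate regains its large step after about $1/\rho$ quiet rounds. The wave can therefore circle through a fixed set of coordinates.

**Theorem 13.** *Use the published rule under Assumption 3 and (14), with $1-\beta_2$ below a constant depending only on $\kappa$. There is a polytope of diameter at most $B$, independent of $T$ and $\eta$, with the following property. For all large $T$, some linear costs with gradients bounded by $G$ give*
$$R(T)\ge c\,GB\,(1-\beta_2)^\theta\,T.$$

*Proof.* We may assume that
$$\tfrac\sigma4\sqrt\rho\le\alpha/\ell\le\tfrac\sigma2\sqrt\rho.\tag{18}$$
Indeed, replacing each coordinate by $k$ copies scaled by $k^{-1/2}$ is an isometry. It turns a run with parameter $\alpha\sqrt k$ into a run with parameter $\alpha$.

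*The polytope.* In Lemma 12, take the largest $m$ with $M\le1/(2\rho)$. Then $m\asymp1/\rho$ and $\beta_2^M\ge1/2$. Let $n=\lceil K/\rho\rceil$, where $K\ge8$ is a large constant. Index the coordinates modulo $n$, and read differences of indices as representatives of least absolute value. As $n>4M$, the identity $\langle\mathbf X_t,\mathbf W_s\rangle=H(t-s)$ remains valid. Put
$$\mathcal F=\operatorname{conv}\{\mathbf 0,\mathbf W_1,\dots,\mathbf W_n\},\qquad\bar{\mathbf e}=n^{-1/2}(1,\dots,1).$$
The number $\omega=-\langle\bar{\mathbf e},\mathbf W_s\rangle$ does not depend on $s$, and $\omega\ge cm^p/\sqrt n\ge c\rho^\theta$. The vectors $\tilde{\mathbf X}_t=\mathbf X_t+(H(0)/\omega)\bar{\mathbf e}$ satisfy
$$\langle\tilde{\mathbf X}_t,\mathbf W_s\rangle=H(t-s)-H(0)\ge0.\tag{19}$$

*The costs.* In the rest of this proof, $O(\cdot)$ may depend on the polytope, but not on $t$, $T$ or $\eta$. Let $t_0=\lceil T/2\rceil$, and define
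$$\mathbf r_t=\begin{cases}(t/t_0)\,\gamma_{t_0}\tilde{\mathbf X}_{t_0},&t<t_0,\\ \gamma_t\tilde{\mathbf X}_t-\mathbf x_t,&t\ge t_0,\end{cases}\qquad k_t=\max\Big\{-t,\ t-t_0+\frac12+\frac{8W(0)}\omega\Big\}.$$
We use (15) with
$$\mathbf U_t=\frac2\eta\mathbf r_t+\frac\sigma8k_t\bar{\mathbf e}+\sigma\,1[t\ge t_0-n]\,\mathbf e_t.\tag{20}$$

*The oracle.* For $1\le t<t_0-n$ we have $k_t<0$. By induction and (19), $\mathbf x_t=\mathbf 0$ and $\langle\nabla S_t(\mathbf x_t),\mathbf W_s\rangle>0$ for all $s$, so $\mathbf w_t=\mathbf 0$.

For $t\ge t_0-n$ and large $T$, the second expression defines $k_t$. Hence
$$\frac{\langle\nabla S_t(\mathbf x_t),\mathbf W_s\rangle}\eta=\frac2\eta\langle\mathbf r_t+\mathbf x_t,\mathbf W_s\rangle+\sigma\big(W(s-t)-W(0)\big)-\frac{\sigma\omega}8\Big(t-t_0+\frac12\Big).$$
The first two terms are nonnegative. For $t<t_0$ the third is positive, so again $\mathbf w_t=\mathbf 0$ and $\mathbf x_{t+1}=\mathbf 0$. For $t\ge t_0$ the third is negative, and the first two both vanish exactly when $s\equiv t$. Thus $\mathbf w_t=\mathbf W_t$ for all $t\ge t_0$.

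*The step sizes.* We prove by induction that the increments of $\mathbf r_t$ are $O(1/T)$. Up to round $t_0$ they are $O(T^{-3/2})$.

Suppose that the claim holds up to round $t\ge t_0$. Since $\eta T\to\infty$, the first two terms of (20) have so far changed by at most $\sigma/(4\sqrt n)$ per round in each coordinate. Hence $\|\mathbf u_\tau\|\le2\sigma$ and $\|\mathbf g_\tau\|\le1$ for $\tau\le t$. For large $K$, (15) also gives
$$\begin{aligned}
g_{\tau,i}&\ge3\sigma/4&&\text{if }\tau\equiv i\text{ and }\tau\ge t_0-n,\\
|g_{\tau,i}|&\le n^{-1/2}&&\text{if }\tau-i\not\equiv0,1,2.
\end{aligned}$$
If $t-i\in[0,M]$ modulo $n$, then by (18)
$$\hat d_{t,i}\ge\rho\beta_2^M(3\sigma/4)^2\ge(\alpha/\ell)^2.$$
If $t-i\in[-M,-1]$ modulo $n$, then for large $K$
$$\hat d_{t,i}\le\frac1n+\frac{3\rho\beta_2^{\,n-M-3}}{1-\beta_2^n}\le\rho\Big(\frac1K+6e^{-K/2}\Big)\le\Big(\frac\alpha{\kappa\ell}\Big)^2.$$
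So $\varpi_{t,i}=\gamma_tD(t-i)$ on the support of $\mathbf W_t$. This means that $\boldsymbol\varpi_t\odot\mathbf W_t=\gamma_t(\tilde{\mathbf X}_{t+1}-\tilde{\mathbf X}_t)$, and the update becomes
$$\mathbf r_{t+1}=\mathbf r_t+\boldsymbol\varpi_t\odot(\gamma_t\tilde{\mathbf X}_t-\mathbf r_t)-(\gamma_t-\gamma_{t+1})\tilde{\mathbf X}_{t+1}.$$
This recursion preserves the bound $\|\mathbf r_t\|_\infty\le(2\gamma_{t_0}-\gamma_t)\|\tilde{\mathbf X}_0\|_\infty$, which holds at $t_0$. It follows that $\|\mathbf r_{t+1}-\mathbf r_t\|=O(1/T)$, with a constant independent of the induction hypothesis. This closes the induction.

*The regret.* We have shown that $\|\mathbf x_t\|=O(T^{-1/2})$ in every round, so the algorithm's total cost is $O(\sqrt T)$. By Lemma 5(b) and (20), the total cost of $\mathbf W_T$ is
$$\langle\mathbf U_T,\mathbf W_T\rangle+O(1)=-\sigma\omega T/16+O(\sqrt T).$$
Since $\omega\ge c\rho^\theta$, the theorem follows. □

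In the second half of this run, the oracle always returns a vertex that is optimal in hindsight. The iterate nevertheless stays within $O(T^{-1/2})$ of the worst vertex.

#### 6.2.2. The Running Maximum

Now a coordinate can lose its large step only once, so the wave must keep entering new coordinates.

**Theorem 14.** *Use the running maximum under Assumption 3 and (14). For all large $T$, there are a polytope in $\mathbb R^{5T}$ of diameter at most $B$ and linear costs with gradients bounded by $G$ such that*
$$R(T)\ge c\,GB\,T^{1-\theta/2},\qquad V(T)\ge c\,B\,T^{1-\theta/2}.$$

*Proof.* Apply Lemma 12 with $m=\lfloor\varepsilon\sqrt T\rfloor$, where $\varepsilon\in(0,1)$ is a small constant. Until $\varepsilon$ is fixed in the last step, the other constants do not depend on it.

*The intended trajectory.* Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,1/4]$ and $\chi=1$ on $[1/2,\infty)$. Put
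$$a_t=\chi(t/T),\qquad\mu_t=a_t\gamma_t,\qquad a'_t=(\mu_{t+1}-\mu_t)/\gamma_t.$$
For $t\le T$ we have $\mu_t\asymp a_tT^{-1/2}$ and $|a'_t|\le C/T$. The increments of $a_t$, $\mu_t$ and $a'_t$ are at most $CT^{-1}$, $CT^{-3/2}$ and $CT^{-2}$ in absolute value, respectively.

Let $\mathbf Y_t$ have entries $X(t+1-i)/D(t-i)$, and define vectors in $\mathbb R^{2T}$ by
$$\boldsymbol\xi_t=\mu_t\mathbf X_t,\qquad\mathbf v_t=a_t\mathbf W_t+\mu_t\mathbf X_t+a'_t\mathbf Y_t.$$
Both vanish for $t\le T/4-1$ and are supported on $|i-t|\le M$. Also $\|\mathbf v_t\|\le C$. Direct substitution gives
$$\xi_{t+1,i}=\xi_{t,i}+\gamma_tD(t-i)(v_{t,i}-\xi_{t,i}).\tag{21}$$
Define a scalar-step average and a smoothing operator by
$$\bar{\mathbf v}_1=\mathbf 0,\qquad\bar{\mathbf v}_{t+1}=\bar{\mathbf v}_t+\kappa\gamma_t(\mathbf v_t-\bar{\mathbf v}_t),\qquad(P\mathbf v)_i=\frac\varepsilon m\sum_{l=0}^{m-1}v_{i-l},$$
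where entries with nonpositive indices are zero.

*The instance.* Choose a constant $\varsigma>0$ with $\varsigma\|\mathbf v_t\|\le1/16$ for all $t$. In $\mathbb R^{2T}\times\mathbb R^{2T}\times\mathbb R^T$, let
$$\tilde{\mathbf w}_t=(\varsigma\mathbf v_t,\ \varsigma P\mathbf v_t,\ \tfrac14\mathbf e_t),\qquad\mathcal F=\operatorname{conv}\{\mathbf 0,\tilde{\mathbf w}_1,\dots,\tilde{\mathbf w}_T\}.$$
The diameter of $\mathcal F$ is at most 1.

The gradient is $\mathbf g_t=\mathbf g'_t+\mathbf g''_t$. The first part is obtained from (15) for the sequence $\sigma(\mathbf e_t,\mathbf 0,-\mathbf e_t)$. The second part is zero for $t<3T/4$, and afterwards
$$\mathbf g''_t=\tfrac14(P^{\mathsf T}\mathbf s_t,\ -\mathbf s_t,\ \mathbf 0),\qquad\mathbf s_t=m^{-1/2}\sum_{i=t-M-m}^{t-M-1}\mathbf e_i.$$
Each part has norm at most $1/2$, and $\mathbf g''_t$ is orthogonal to $\mathcal F$. By linearity of the momentum, $\mathbf U_t$ equals $\sigma(\mathbf e_t,\mathbf 0,-\mathbf e_t)$ plus a vector orthogonal to $\mathcal F$.

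Coordinate $i$ of the first block has zero gradient before round $i$, and gradient at least $\sigma$ in round $i$. By (14), its step is $\gamma_tD(t-i)$. The gradient entries in the second block are at most $m^{-1/2}$, so for large $T$ its steps equal $\kappa\gamma_t$. Hence, if $\mathbf w_\tau=\tilde{\mathbf w}_\tau$ for all $\tau<t$, then (21) gives
$$\mathbf x_t=(\varsigma\boldsymbol\xi_t,\ \varsigma P\bar{\mathbf v}_t,\ \mathbf l_t),\tag{22}$$
where $0\le l_{t,i}\le\kappa\gamma_i$ for $i<t$, and $l_{t,i}=0$ for $i\ge t$.

*The oracle.* We show that (22) implies $\mathbf w_t=\tilde{\mathbf w}_t$. Fix $s\le T$, and put
$$j=t-s,\qquad\Delta=\min\{1,|j|/m\},\qquad\bar a=a_t+T^{-1/2}.$$

For the first block, write
$$\langle\mathbf X_t,\mathbf v_s\rangle=a_sH(j)+\mu_sH_1(j)+a'_sH_2(j),$$
where $H_1(j)=\sum_kX(k)X(k+j)$ and $H_2(j)=\sum_kX(k+1)X(k+j)/D(k)$. All three functions vanish for $|j|>2M$. Lemma 12(a) and the bound $\|X(\cdot+1)-X\|_1\le Cm^p$ give, for $k=1,2$,
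$$|H|\le Cm^{2p},\qquad|H_k|\le Cm^{1+2p},\qquad|H_k(j)-H_k(0)|\le Cm^{1+2p}\Delta.$$
Replacing the three coefficients at time $s$ by those at time $t$ changes the inner product by at most $Cm^{1+2p}\Delta/T$. Lemma 12(c) therefore yields
$$\langle\boldsymbol\xi_t,\mathbf v_s-\mathbf v_t\rangle\ge\mu_tm^{2p}\Delta\,\big(ca_t-C\varepsilon a_t-CT^{-1/2}\big).\tag{23}$$

For the second block, $a_t$ is nondecreasing, so
$$\|P\bar{\mathbf v}_t\|_\infty\le\varepsilon\max_i\sum_{\tau<t}\kappa\gamma_\tau|v_{\tau,i}|\le C\varepsilon\bar a\,m^pT^{-1/2}.$$
If $s\le t+2M+m$, then $\|\mathbf v_s\|_1\le C\bar am^p$, and we claim that
$$\|P(\mathbf v_s-\mathbf v_t)\|_1\le C\varepsilon\bar a\,m^p\Delta.$$
This is immediate for $|j|\ge m$. For $|j|<m$, the vector $\mathbf v_s$ is a shift of $\mathbf v_t$ by $|j|$ places, up to an $\ell_1$ error $C|j|m^p/T$. Such a shift changes the kernel of $P$ by $2\varepsilon|j|/m$ in $\ell_1$, which proves the claim.

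If $s>t+2M+m$, then $P\mathbf v_s$ and $P\bar{\mathbf v}_t$ have disjoint supports, and $\Delta=1$. In all cases,
$$|\langle P\bar{\mathbf v}_t,P(\mathbf v_s-\mathbf v_t)\rangle|\le C\varepsilon^2\bar a^2m^{2p}\Delta\,T^{-1/2}.\tag{24}$$

For small $\varepsilon$, the inner products in (23) and (24) sum to at least
$$T^{-1/2}m^{2p}\Delta\,\big(ca_t^2-Ca_tT^{-1/2}-C/T\big)\ge-Cm^{2p}T^{-3/2}\ge-C/T.$$
The third block of (22) can only favor $\tilde{\mathbf w}_t$. Moreover, $\langle\mathbf U_t,\tilde{\mathbf w}_s-\tilde{\mathbf w}_t\rangle\ge\sigma/8$ for $s\ne t$. Thus, for large $T$,
$$\langle\nabla S_t(\mathbf x_t),\tilde{\mathbf w}_s-\tilde{\mathbf w}_t\rangle\ge\eta\sigma/8-C/T>0.$$
The same bound holds with $\mathbf 0$ in place of $\tilde{\mathbf w}_s$, because $\mathbf v_1=\mathbf 0$. By induction, (22) holds in every round.

*The regret.* Let $t\ge3T/4$. The vector $P^{\mathsf T}\mathbf s_t$ is nonnegative, its entries sum to $\varepsilon\sqrt m$, and it is supported on $t-M-2m<i<t-M$. The wave has already passed these coordinates, so $\xi_{t,i}=0$.

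For such an $i$, only the rounds $\tau\in[i-M,i+M]$ contribute to $\bar v_{t,i}$. They lie in $[t-Cm,t-1]$, so $a_\tau=1$ and each has weight $\kappa\gamma_t(1+O(\varepsilon))$. Lemma 12(b) gives, for small $\varepsilon$,
$$\bar v_{t,i}=\kappa\gamma_t\Big(\sum_kW(k)+O(\varepsilon m^p)\Big)\le-c\,m^pT^{-1/2}.$$
Now fix $\varepsilon$. Since $\frac12+p=1-\theta$,
$$\langle\mathbf g''_t,\mathbf x_t\rangle=\frac\varsigma4\langle P^{\mathsf T}\mathbf s_t,\boldsymbol\xi_t-\bar{\mathbf v}_t\rangle\ge c\,m^{1-\theta}T^{-1/2}\ge c\,T^{-\theta/2}.$$
As $\mathbf g''_t$ is orthogonal to $\mathcal F$ and has norm at most 1, summing over $t\ge3T/4$ proves the bound on $V(T)$.

Finally, $\mathbf g'_t$ is supported on the indices $t-2$, $t-1$ and $t$ of the first and third blocks. Hence
$$\sum_t|\langle\mathbf g'_t,\mathbf x_t\rangle|\le Cm^p\sqrt T=o(T^{1-\theta/2}).$$
Comparison with $\mathbf 0\in\mathcal F$ proves the bound on $R(T)$. □

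## 7. Conclusion

Coordinate-wise Frank-Wolfe steps in a band of ratio $\kappa$ have a cost described by the exponent $\theta=\pi^{-1}\arcsin\kappa^{-1/2}$. Under (14), the published FWAdaBound has worst-case limiting average regret of order $(1-\beta_2)^\theta$ as $\beta_2\to1$. A running maximum makes the average regret and the average infeasibility vanish for every $\kappa$, with exact dimension-free totals of order $T^{1-\theta/2}$.

Two questions remain open. We have shown that the bound on $V(T)$ is sharp only for the running maximum. We have also not determined the regret of that rule when the dimension is much smaller than the horizon.
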